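# Limit Distributions of Smoothing Splines for Varying Coefficient Models With Sparse or Dense Repeated Measurements

Claude

*Autonomous unpublished manuscript*

Chiang, Rice, and Wu (2001) stated a central limit theorem for a componentwise smoothing spline in the longitudinal varying coefficient model with time-independent covariates. It requires nonrandom and nearly regular measurement times, equal weights, and $o(n^{9/8})$ observations on $n$ subjects. We remove these restrictions, working at a fixed interior time with nonrandom smoothing parameters that tend to zero. Suppose that the times are independent and identically distributed, the effective local sample size diverges, and nearby errors of a subject are positively correlated. For arbitrary subject weights and numbers of measurements, we give an explicit condition that is necessary and sufficient for asymptotic normality under all error distributions with a given covariance. A parallel criterion holds for fixed times under local regularity and nondegeneracy conditions. The variance we obtain corrects the published one.

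For independent times and a slightly stronger design condition, we also find the limit distribution of the joint smoothing spline. Here the covariates may depend on time, and the smoothing parameters may be of different orders. Suitably tuned, this estimator has the leading bias of the componentwise spline and a variance that is never larger. With undersmoothing and independent times, the bootstrap that resamples subjects gives valid pointwise intervals.

KEY WORDS: Bootstrap; Equivalent kernel; Lindeberg condition; Longitudinal data; Matrix geometric mean; Unbalanced designs.

## 1. INTRODUCTION

In a longitudinal study, each of $n$ independent subjects is examined on several occasions. Subject $i$ is seen at times $t_{i1},\dots,t_{im_i}$ in $[0,1]$. The $j$th visit yields a response $Y_{ij}$ and a covariate vector $\mathbf X_{ij}=\mathbf X_i(t_{ij})\in R^{k+1}$. The counts $m_i$ may be all small, all large, or very unequal, and their sum is denoted by $N$. We consider the varying coefficient model

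$$Y_{ij}=\mathbf X_{ij}^T\boldsymbol\beta(t_{ij})+\epsilon_{ij},\qquad \boldsymbol\beta=(\beta_0,\dots,\beta_k)^T, \tag{1}$$

in which the errors of one subject may be correlated.

Two smoothing splines have been proposed for (1). The joint spline of Hastie and Tibshirani (1993) and Hoover, Rice, Wu, and Yang (1998) fits all curves at once, with a smoothing parameter $\lambda_l$ for each. For time-independent covariates, Chiang, Rice, and Wu (2001), henceforth CRW, introduced a componentwise spline that fits one curve $\beta_r$ at a time. Their Theorem 3.1 asserts its asymptotic normality for nonrandom times and weights $1/N$. The hypotheses include

$$N=o(n^{9/8}),\qquad \lambda_r=O(N^{-4/9}),\qquad D_N=o(\lambda_r^{5/4}), \tag{2}$$

where $D_N$ is the Kolmogorov distance between the empirical distribution of the pooled times and its limit. They also include three derivatives of the design density, four derivatives of every curve, and boundary conditions on all of these. Because (2) forces $D_N=o(N^{-5/9})$, independent random times are excluded. CRW left open random designs, general weights, the validity of the bootstrap, and the theory of the joint spline (their Remarks 2, 6, and 7 and section 3.4).

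Much of the later theory concerns other smoothers. Huang, Wu, and Zhou (2004) treated regression splines in (1), and Chen and Yao (2017) treated kernel estimators for sparse and dense data. For a mean curve, Zhang and Wang (2016) gave sufficient conditions for normality of local linear estimators with general weights and arbitrary $m_i$.

For smoothing splines, the equivalent kernel of Silverman (1984) and Nychka (1995) was extended to random designs by Eggermont and LaRiccia (2006). Shang and Cheng (2013) proved pointwise normality for independent observations, assuming $n\lambda^{1/2}\to\infty$ in the cubic case. The closest longitudinal result is that of Zhang, Sang, and Qin (2023) for a mean curve. They assume identically distributed $m_i$, exponential moments, and, in the cubic case, $n\lambda^{11/16}/\log\log n\to\infty$. For the joint spline, Eubank et al. (2004) developed Bayesian intervals, and Eggermont, Eubank, and LaRiccia (2010) obtained convergence rates. We know of no published limit distribution for it with smoothing parameters of different orders.

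This article makes three contributions. First, we give necessary and sufficient conditions for normality of the componentwise spline, with necessity proved when nearby errors are positively correlated. For independent times and weights $1/N$, the rate conditions are only $\lambda_r\to0$, $N\lambda_r^{1/4}\to\infty$, and that no single subject dominates the variance. Four derivatives are needed only for $\beta_r$, and only near the point of estimation.

Second, we derive the limit distribution of the joint spline for independent times, with no restriction on the ratios of the $\lambda_l$. With weights $1/N$ and bounded covariates, each $\lambda_l^{1/4}$ needs to be of larger order than $(\log N)/N$. The result shows how to remove a term from the variance of the componentwise estimator.

Third, for independent times we justify the bootstrap that resamples subjects. All results are pointwise, and cross-validated smoothing parameters are not covered.

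Section 2 defines the estimators, and section 3 states the results. Section 4 gives examples showing why the theorem of CRW has to be amended. The proofs are in the Appendixes.

## 2. ESTIMATION PROCEDURES

Let $w_i\ge0$ be nonrandom weights with $\sum_i m_iw_i=1$, such as $1/N$ or $1/(nm_i)$. All minimizations are over functions on $[0,1]$ with square integrable second derivatives. An estimator may be defined arbitrarily when it does not exist uniquely. Under our assumptions this event has probability tending to zero.

### 2.1 Componentwise Smoothing Splines

Suppose that $\mathbf X_{ij}=\mathbf X_i$. Let $\boldsymbol\iota_0,\dots,\boldsymbol\iota_k$ be the coordinate vectors, and put $\widehat\Sigma=n^{-1}\sum_i\mathbf X_i\mathbf X_i^T$ and $\widehat Z_{ijr}=\boldsymbol\iota_r^T\widehat\Sigma^{-1}\mathbf X_iY_{ij}$. The estimator $\hat\beta_r$ of CRW minimizes

$$\sum_{i,j}w_i\{\widehat Z_{ijr}-u(t_{ij})\}^2+\lambda_r\int_0^1 u''(s)^2\,ds. \tag{3}$$

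There is a weight function $S$, determined by the times, the weights, and $\lambda_r$, that gives the estimator and its smoothing bias as

$$\hat\beta_r(t)=\sum_{i,j}w_iS(t,t_{ij})\widehat Z_{ijr},\qquad b_n=\sum_{i,j}w_iS(t,t_{ij})\beta_r(t_{ij})-\beta_r(t). \tag{4}$$

### 2.2 Joint Smoothing Splines

For general covariates, let $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_k)$. The joint spline $\check{\boldsymbol\beta}$ minimizes

$$\sum_{i,j}w_i\{Y_{ij}-\mathbf X_{ij}^T\mathbf u(t_{ij})\}^2+\int_0^1\mathbf u''(s)^T\Lambda\mathbf u''(s)\,ds. \tag{5}$$

Let $\mathbf P_n$ be the matrix-valued measure with mass $w_i\mathbf X_{ij}\mathbf X_{ij}^T$ at each $t_{ij}$. For fixed $t$, a vector weight function $\mathbf S_r$ gives the estimator and its conditional bias as

$$\check\beta_r(t)=\sum_{i,j}w_i\mathbf S_r(t_{ij})^T\mathbf X_{ij}Y_{ij},\qquad \check b_{nr}=\int\mathbf S_r^T\,d\mathbf P_n\,\boldsymbol\beta-\beta_r(t). \tag{6}$$

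## 3. ASYMPTOTIC PROPERTIES

Fix $t\in(0,1)$. The numbers $m_i$, $w_i$, and $\lambda_l>0$ are nonrandom and may depend on $n$, and every $\lambda_l$ tends to zero as $n\to\infty$. Write

$$h_l=\lambda_l^{1/4},\quad h=h_r,\quad \underline h=\min_lh_l,\quad \pi_i=m_iw_i,\quad A_n=\sum_im_iw_i^2,\quad B_n=\sum_i\pi_i^2 .$$

### 3.1 Assumptions

Each result uses only some of the following conditions.

**A1.** The subjects are independent. Conditionally on all times and covariates,

- $E\epsilon_{ij}=0$ and $E\epsilon_{ij}^2=\sigma^2(t_{ij})$;
- $E\epsilon_{ij}\epsilon_{ij'}=\rho(t_{ij},t_{ij'})$ for $j\ne j'$;
- $E[\epsilon_{ij}^2 1\{|\epsilon_{ij}|>x\}]\le\Psi(x)$, for a fixed bounded function $\Psi$ that vanishes at infinity.

The functions $\sigma^2(\cdot)$ and $\rho(\cdot,\cdot)$ are bounded. They are continuous at $t$ and $(t,t)$, where their values are $\sigma^2>0$ and $\rho\in[0,\sigma^2]$.

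**A2.** The function $\boldsymbol\beta$ is bounded, measurable, and continuous at $t$, and $\beta_r$ has four continuous derivatives near $t$.

**A3.** The covariates $\mathbf X_i$ are time-independent and iid, $E|\mathbf X_1|^4<\infty$, and $\Sigma=E\mathbf X_1\mathbf X_1^T$ is invertible.

**A4** (fixed times). Let $F_n(s)=\sum_{i,j}w_i1\{t_{ij}\le s\}$. There is a number $f>0$ such that

$$\frac{F_n(t+\delta_n)-F_n(t)}{\delta_n}\to f\quad\text{whenever }\delta_n\to0\text{ and }h=O(|\delta_n|). \tag{7}$$

**A5** (random times). The $t_{ij}$ are iid and independent of the covariates. Their density $f(\cdot)$ is bounded and is continuous at $t$, with $f=f(t)>0$. Also, $A_n/h\to0$.

For the joint spline, A2 and A3 are replaced by the next two conditions.

**A6.** The density $f(\cdot)$ is continuous and positive on $[0,1]$. The processes $\mathbf X_i(\cdot)$ are iid, right-continuous, and almost surely continuous at each fixed time. Their supremum norms satisfy $E\|\mathbf X_1\|_\infty^2<\infty$, and $\Sigma(s)=E\mathbf X_1(s)\mathbf X_1(s)^T$ is invertible for all $s$. Also, $B_n\to0$ and

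$$\max_i w_i\|\mathbf X_i\|_\infty^2=o_p\{\underline h/\log(1/\underline h)\}. \tag{8}$$

**A7.** The function $\boldsymbol\beta$ is bounded and measurable. Near $t$, the curve $\beta_l$ has four continuous derivatives if $l$ belongs to a set $\mathcal S$, and is Hölder continuous of order $\alpha_l\in(0,1]$ otherwise.

Under A6 we put $\Gamma(s)=f(s)\Sigma(s)$, $\Gamma=\Gamma(t)$, and $\Sigma=\Sigma(t)$. In all cases $e_{rr}=\boldsymbol\iota_r^T\Sigma^{-1}\boldsymbol\iota_r$.

*Remark 1.* Condition A4 says nothing about the design away from $t$. It holds if $\sup_s|F_n(s)-F(s)|=o(\lambda_r^{1/4})$ for some $F$ with $F'(t)=f$, which should be compared with the exponent $5/4$ in (2). The exponent $1/4$ already occurs in Silverman's (1984) approximation of the weight function for smooth design densities. For $w_i=1/N$, the rate condition in A5 is $N\lambda_r^{1/4}\to\infty$.

### 3.2 Equivalent Kernels

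Silverman's kernel

$$\kappa(x)=\tfrac12e^{-|x|/\sqrt2}\sin\left(|x|/\sqrt2+\pi/4\right)$$

has Fourier transform $(1+\omega^4)^{-1}$. Hence

$$\kappa_2=\int\kappa^2=\frac1{2\pi}\int\frac{d\omega}{(1+\omega^4)^2}=\frac3{8\sqrt2}.$$

Put $K(x)=f^{-3/4}\kappa(f^{1/4}x)$, so that $f\int K=1$ and $f\int K^2=\kappa_2f^{-3/4}$.

**Lemma 3.1.** *Under A4, (3) has a unique minimizer for large $n$, and for every $q>0$,*

$$\sup_{0\le s\le1}\Big(1+\frac{|s-t|}h\Big)^q\,\Big|hS(t,s)-K\Big(\frac{s-t}h\Big)\Big|\to0. \tag{9}$$

*If A2 also holds, then*

$$b_n=-\lambda_r\beta_r^{(4)}(t)/f+o(\lambda_r). \tag{10}$$

The $o$ in Remark 1 cannot be replaced by $O$. If the distinct times have spacing $h$, then $x\mapsto hS(t,t+hx)$ is cubic on intervals of unit length, so it cannot converge to $K$.

The kernel of the joint spline is matrix valued. Choose vectors $\boldsymbol\zeta_0,\dots,\boldsymbol\zeta_k$ and numbers $\gamma_m>0$ with $\Lambda\boldsymbol\zeta_m=\gamma_m^4\Gamma\boldsymbol\zeta_m$ and $\boldsymbol\zeta_m^T\Gamma\boldsymbol\zeta_{m'}=1\{m=m'\}$. Define

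$$\mathbf H(x)=\sum_m\boldsymbol\zeta_m\boldsymbol\zeta_m^T\,\gamma_m^{-1}\kappa(x/\gamma_m),\qquad \mathbf H_r=\mathbf H\boldsymbol\iota_r .$$

Since $\sum_m\boldsymbol\zeta_m\boldsymbol\zeta_m^T=\Gamma^{-1}$, we have $\Gamma\mathbf H+\Lambda\mathbf H^{(4)}=\mathbf I\delta_0$ and $\int\mathbf H=\Gamma^{-1}$. Also, $\int\mathbf H\Gamma\mathbf H=\kappa_2\mathbf G$, where

$$\mathbf G=\sum_m\frac{\boldsymbol\zeta_m\boldsymbol\zeta_m^T}{\gamma_m}=\Gamma^{-1/2}\big(\Gamma^{1/2}\Lambda^{-1}\Gamma^{1/2}\big)^{1/4}\Gamma^{-1/2}=\frac{\sqrt2}\pi\int(\Gamma+\omega^4\Lambda)^{-1}d\omega. \tag{11}$$

This is a weighted geometric mean of $\Gamma^{-1}$ and $\Lambda^{-1}$ in the sense of Kubo and Ando (1980). It takes the place of the scalar $f^{-3/4}\lambda^{-1/4}$.

**Lemma 3.2.** *Regard the times and covariates as nonrandom. Let $\Gamma(\cdot)$ be continuous and positive definite on $[0,1]$, and suppose that*

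$$\mathcal D_n=\underline h^{-1}\sup_{I}\Big\|\mathbf P_n(I)-\int_I\Gamma(s)\,ds\Big\|\to0,$$

*where $I$ ranges over the subintervals of $[0,1]$ of length at most $\underline h$. Then (5) has a unique minimizer for large $n$. There are constants $c,C>0$, depending only on $\Gamma(\cdot)$ and $k$, such that the function $W_r(x)=\sum_{l:\,h_l\ge h_r}h_l^{-1}e^{-c|x|/h_l}$ satisfies*

$$|\mathbf H_r|\le CW_r,\qquad \sup_{0\le s\le1}\frac{|\mathbf S_r(s)-\mathbf H_r(s-t)|}{W_r(s-t)}\to0. \tag{12}$$

*If A7 also holds, then*

$$\check b_{nr}=-\sum_{l\in\mathcal S}(\Gamma^{-1})_{rl}\,\lambda_l\beta_l^{(4)}(t)+o\big(\max_l\lambda_l\big)+O\Big(\sum_{l\notin\mathcal S}h_l^{\alpha_l}\Big). \tag{13}$$

### 3.3 Asymptotic Distributions

We begin with the componentwise spline. Define

$$U_i=\boldsymbol\iota_r^T\Sigma^{-1}\mathbf X_i,\qquad V_i=U_i\mathbf X_i^T\boldsymbol\beta(t)-\beta_r(t),\qquad M_r=EV_1^2 .$$

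The quantity $M_r$ is denoted by $M_r^{(0)}(t)$ in CRW. With $x_{ij}=(t_{ij}-t)/h$ and a fixed $q\ge2$, let

$$a_{ij}=\frac{w_i}hK(x_{ij}),\qquad a_i=\sum_ja_{ij},\qquad g_i=\frac{w_i}h\sum_j(1+|x_{ij}|)^{-q},$$

$$s_{ni}^2=M_r\Big(a_i-\frac1n\Big)^2+e_{rr}\Big\{\rho a_i^2+(\sigma^2-\rho)\sum_ja_{ij}^2\Big\}. \tag{14}$$

**Theorem 3.1** (fixed times). *Assume A1–A4, put $s_n^2=\sum_is_{ni}^2$, and suppose that for some $q\ge2$,*

$$\sum_ig_i^2=O(s_n^2). \tag{15}$$

*If $\max_is_{ni}/s_n\to0$, then*

$$\frac{\hat\beta_r(t)-\beta_r(t)-b_n}{s_n}\longrightarrow \mathrm N(0,1)\quad\text{in distribution}, \tag{16}$$

*where $b_n$ satisfies (10). Conversely, suppose that $\rho>0$ and that (16) holds for all errors satisfying A1 with the given $\sigma^2(\cdot)$ and $\rho(\cdot,\cdot)$. Then $\max_is_{ni}/s_n\to0$.*

*Remark 2.* Condition (15) is a nondegeneracy condition that does not appear in CRW. It prevents the variance from being governed by cancellation between the lobes of $K$, or by its far tails. Under A1–A4 with $w_i=1/N$, both (15) and $\max_is_{ni}/s_n\to0$ hold in the following two standard cases.

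- The $m_i$ are bounded and $\rho<\sigma^2$. Then A4 forces $Nh\to\infty$, both sides of (15) are of order $1/(Nh)$, and $s_{ni}=O\{1/(Nh)\}$.
- All subjects share the grid $j/m$, with $mh\to\infty$ and $\rho>0$. Then $a_i\sim1/n$, $g_i=O(1/n)$, and $s_n^2\sim\rho e_{rr}/n$.

For random times, the variance and the criterion depend on the design only through $f$, the counts, and the weights. Put

$$z_i=w_i(m_i+1/h),\qquad \nu_n^2=\sum_i\pi_iz_i=A_n/h+B_n .$$

**Theorem 3.2** (random times). *Assume A1–A3 and A5, and suppose that either $\rho>0$ or $B_n=O(A_n/h)$. Put*

$$s_n^2=\frac{3}{8\sqrt2}\,\frac{(\sigma^2e_{rr}+M_r)A_n}{f^{3/4}\lambda_r^{1/4}}+\rho e_{rr}B_n+M_r\Big(B_n-\frac1n\Big). \tag{17}$$

*Then (10) holds in probability, and (16) holds provided that*

$$\sum_i\pi_iz_i\min(1,z_i/\nu_n)=o(\nu_n^2). \tag{18}$$

*Conversely, suppose that $\rho>0$ and that (16) holds for all errors satisfying A1 with the given $\sigma^2(\cdot)$ and $\rho(\cdot,\cdot)$. Then (18) holds.*

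*Remark 3.* For $w_i=1/N$ we have $z_i=\pi_i+1/(Nh)$ and $1/(Nh)=o(\nu_n)$. Thus (18) is equivalent to

$$\max_im_i^2=o\Big(N\lambda_r^{-1/4}+\sum_im_i^2\Big).$$

This is automatic for equal counts, however fast they grow. The division of the variance into terms in $A_n/h$ and $B_n$ parallels that of Zhang and Wang (2016). The term $-M_r/n$ in (17) comes from estimating $\Sigma$. It is negligible in the range studied by CRW, but it cancels $M_rB_n$ exactly when $w_i=1/(nm_i)$.

We turn to the joint spline. Write $\nu_{nr}$ for $\nu_n$ when the dependence on $h=h_r$ matters.

**Theorem 3.3** (joint spline). *Assume A1, A6, and A7. Let $\mathcal R$ be a nonempty subset of $\{0,\dots,k\}$. For each $r\in\mathcal R$, suppose that A5 and (18) hold with $h=h_r$, and that either $\rho>0$ or $B_n=O(A_n/h_r)$. Put*

$$\boldsymbol\Omega_n=\frac3{8\sqrt2}\,\sigma^2A_n\mathbf G+\rho B_n\Sigma^{-1}, \tag{19}$$

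*and let $\boldsymbol\Omega_{n,\mathcal R}$ be its principal submatrix indexed by $\mathcal R$. Then (13) holds in probability, and*

$$\boldsymbol\Omega_{n,\mathcal R}^{-1/2}\big(\check\beta_r(t)-\beta_r(t)-\check b_{nr}\big)_{r\in\mathcal R}\longrightarrow \mathrm N(\mathbf 0,\mathbf I)\quad\text{in distribution}.$$

**Corollary 3.1.** *In Theorem 3.3, let $\mathcal R=\{r\}$ with $r\in\mathcal S$, and write $\lambda_r=\lambda/e_{rr}$. Suppose that $\lambda=O(\nu_{nr})$, that $\lambda_l=o(\lambda)$ for $l\ne r$, and that $h_l^{\alpha_l}=o(\nu_{nr})$ for $l\notin\mathcal S$. Then*

$$\frac{\check\beta_r(t)-\beta_r(t)+\lambda\beta_r^{(4)}(t)/f}{\big\{e_{rr}\big(\kappa_2\sigma^2f^{-3/4}\lambda^{-1/4}A_n+\rho B_n\big)\big\}^{1/2}}\longrightarrow \mathrm N(0,1)\quad\text{in distribution}. \tag{20}$$

*Remark 4.* When Theorem 3.2 and the corollary both apply, (20) has the leading bias of the componentwise spline with parameter $\lambda$. Its variance is (17) with $M_r$ deleted. Since $M_r$ is a quadratic form in $\boldsymbol\beta(t)$, the gain can be arbitrarily large.

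The other curves need not be differentiable. Take bounded covariates, $w_i=1/N$, $\lambda\asymp N^{-4/9}$, and $h_l=(\log N)^2/N$ for $l\ne r$. Then (8) holds, and any Hölder exponents $\alpha_l>4/9$ are allowed. The idea of undersmoothing the remaining coefficients is due to Fan and Zhang (1999), who used it in a two-step local polynomial method.

### 3.4 Inferences

Following Hoover et al. (1998), draw $n$ subjects with replacement. Let each copy keep its weight, rescale the weights to satisfy the normalization of section 2, and keep the smoothing parameters. Let $\hat\beta_r^*(t)$ be the estimator computed from this resample, with $\widehat\Sigma$ recomputed. Write $P^*$ for probability given the data and $\Phi$ for the standard normal distribution function.

**Theorem 3.4.** *Assume the hypotheses of Theorem 3.2, including (18), and let $\lambda_r=O(\nu_n)$. Then*

$$\sup_x\big|P^*\{\hat\beta_r^*(t)-\hat\beta_r(t)\le xs_n\}-\Phi(x)\big|\to0\quad\text{in probability}.$$

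*If $\lambda_r=o(\nu_n)$, the percentile interval for $\beta_r(t)$ has asymptotically correct coverage. In that case, if $\hat s_L^2$ is the sample variance of a fixed number $L\ge2$ of bootstrap replicates, then $\{\hat\beta_r(t)-\beta_r(t)\}/\hat s_L$ converges to Student's distribution with $L-1$ degrees of freedom.*

*The same conclusions hold for $\check\beta_r(t)$, $r\in\mathcal R$, with $s_n^2=(\boldsymbol\Omega_n)_{rr}$, under the hypotheses of Theorem 3.3 and the following provisions: $\max_l\lambda_l$ replaces $\lambda_r$ in the two rate conditions; $h_l^{\alpha_l}=o(\nu_{nr})$ for $l\notin\mathcal S$; and (8) holds with its left side multiplied by $\log n$.*

Thus the bootstrap interval in equation (26) of CRW is asymptotically exact under undersmoothing, once the normal quantile is replaced by the Student quantile. The user does not have to classify the design as sparse or dense.

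## 4. EXAMPLES

Theorem 3.1 of CRW cannot be extended in the form in which it is printed. To see this, take $k=0$, $\mathbf X_i=1$, $\beta_0=0$, $w_i=1/N$, and $\lambda_0=N^{-4/9}$. Let the pooled times be $1/N,2/N,\dots,1$, and let $\epsilon_{ij}=\epsilon_i$, where the $\epsilon_i$ are independent symmetric random signs. Each of the following allocations of times to subjects satisfies all hypotheses of that theorem. The sums in (14) are evaluated as Riemann sums.

*Example 1 (the constant).* Let $m_i=1$. By Theorem 3.1, $N^{4/9}\hat\beta_0(t)$ has a normal limit with variance $3/(8\sqrt2)$. Equation (20) of CRW gives $1/(4\sqrt2)$. A nominal 95% interval based on the latter value has limiting coverage of about 89%.

*Example 2 (the allocation).* Let $m_i=2$. If the two visits of each subject are $1/2$ apart, the limiting variance is $\kappa_2$. If they are adjacent grid points, it is $2\kappa_2$. For fixed times, therefore, the pooled design and the counts do not determine the variance. A formula such as (14), which records who is measured when, is needed.

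*Example 3 (a dominant subject).* Give subject 1 every $\lfloor N^{4/9}\rfloor$th grid point, and give each other subject one point. Then $a_1\sim N^{-4/9}$. By Lemma C.1 and the central limit theorem for the other subjects, $N^{4/9}\hat\beta_0(t)$ converges to the sum of a random sign and an independent $\mathrm N(0,\kappa_2)$ variable. This limit is not normal.

## APPENDIX A: PROOF OF LEMMA 3.1

Throughout the Appendixes, $c$ and $C$ are positive constants that do not depend on $n$, and assertions are made for large $n$. The decay argument below adapts the hole-filling method of Widman (1971).

Put $x=(s-t)/h$ and $\mathcal J_n=[-t/h,(1-t)/h]$. Let $\mu_n$ have mass $w_i/h$ at each $x_{ij}$, and define

$$\mathcal E(u,v)=\int uv\,d\mu_n+\int_{\mathcal J_n}u''v''\,dx .$$

Write $\mathcal E(u;I)$ for $\mathcal E(u,u)$ with both integrals restricted to $I$.

By A4, $\mu_n$ converges vaguely to $f\,dx$. Moreover, for every $\varepsilon>0$ there is $\eta\in(0,\min(t,1-t))$ such that

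$$\big|h^{-1}\{F_n(t+hx)-F_n(t)\}-fx\big|\le\varepsilon|x|,\qquad 1\le|x|\le\eta/h. \tag{A.1}$$

Otherwise a diagonal sequence would violate (7). Since $\mu_n$ has total mass $1/h$, it follows that $\mu_n[-R,R]\le CR$ for all $R\ge1$.

*Step 1: a local inequality.* Call an interval $I\subset\mathcal J_n$ of length $\ell\ge1$ *filled* if each of its outer thirds has mass at least $f\ell/6$. Each outer third then contains a point at which $u^2\le6\mathcal E(u;I)/(f\ell)$. Subtract from $u$ its affine interpolant at these two points. By Rolle's theorem, the difference has derivative bounded by $\ell^{1/2}\|u''\|_{L^2(I)}$. Hence

$$\ell^{-3}\sup_Iu^2+\ell^{-1}\sup_Iu'^2\le C\,\mathcal E(u;I), \tag{A.2}$$

where $C$ depends only on $f$.

Every fixed interval of length at least one is eventually filled. So $\mathcal E$ is an inner product that is equivalent, for each $n$, to the Sobolev inner product, and $u(0)^2\le C\mathcal E(u,u)$. Let $K_n$ be the function with $\mathcal E(K_n,u)=u(0)$ for all $u$. Then $\mathcal E(K_n,K_n)\le C$. The normal equations of (3) give $hS(t,t+hx)=K_n(x)$, and the choice $u=1$ gives $\int K_n\,d\mu_n=1$.

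*Step 2: decay.* Let $T(R)=\mathcal E(K_n;\mathcal J_n\cap(R,\infty))$. Suppose that $I=(R,R+\ell]$ is filled and $R>0$. Choose a smooth $\phi$ that increases from 0 to 1 across $I$, is constant on either side, and satisfies $|\phi'|\le C/\ell$ and $|\phi''|\le C/\ell^2$. Since $\phi(0)=0$,

$$0=\mathcal E(K_n,\phi K_n)\ge T(R+\ell)-\int_I|K_n''|\big(2|\phi'K_n'|+|\phi''K_n|\big).$$

By (A.2), the last integral is at most $C\mathcal E(K_n;I)=C\{T(R)-T(R+\ell)\}$. Thus $T(R+\ell)\le\vartheta T(R)$, where $\vartheta<1$ depends only on $f$.

Given $q$, choose $\delta\in(0,1)$ with $(1+\delta)^q\vartheta\le1$. By (A.1) with $\varepsilon=f\delta/24$, the interval $(R,(1+\delta)R]$ is filled whenever $1/\delta\le R\le x_0=\eta/(2h)$. Iteration gives $T(R)\le C_qR^{-q}$ for $1\le R\le x_0$. The bound extends to all $R\ge1$, because $T$ is nonincreasing and vanishes beyond $1/h$.

On these intervals, (A.2) bounds $K_n^2+K_n'^2$ by $CR^3T(R)$. It also bounds $K_n$ on $[-1/\delta,1/\delta]$. For $x>x_0$, Taylor's formula gives

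$$|K_n(x)|\le|K_n(x_0)|+h^{-1}|K_n'(x_0)|+h^{-3/2}T(x_0)^{1/2}.$$

The negative half-line is treated in the same way. As $q$ was arbitrary,

$$|K_n(x)|\le C_q(1+|x|)^{-q}\quad\text{on }\mathcal J_n,\text{ for every }q. \tag{A.3}$$

*Step 3: the limit.* By (A.2), $K_n$ and $K_n'$ are uniformly bounded on compact sets. Hence every subsequence has a further subsequence that converges locally uniformly, to $K_\infty$ say. By (A.3), $K_\infty$ is integrable. For smooth compactly supported $u$,

$$\int K_nu\,d\mu_n+\int K_nu^{(4)}dx=u(0).$$

In the limit this gives $fK_\infty+K_\infty^{(4)}=\delta_0$. So $K_\infty$ has Fourier transform $(f+\omega^4)^{-1}$ and equals $K$. Local uniform convergence and (A.3) prove (9).

*Step 4: the bias.* Choose a smooth $\chi$ that equals one near $t$ and is compactly supported in an open subinterval of $(0,1)$ on which $\beta_r$ has four continuous derivatives. By (A.3), the function $(1-\chi)\beta_r$ contributes $O(h^q)$ to $b_n$ for every $q$. With $u(x)=(\chi\beta_r)(t+hx)$, the remaining contribution is

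$$\int K_nu\,d\mu_n-u(0)=-\int K_n''u''=-h^4\int K_n(x)\,(\chi\beta_r)^{(4)}(t+hx)\,dx .$$

Dominated convergence and $\int K=1/f$ give (10). ∎

## APPENDIX B: PROOF OF LEMMA 3.2

We use exponentially weighted energy estimates, as in Agmon (1982). A single weight cannot serve bandwidths of different orders, so we add the components one at a time, starting from the smallest bandwidth.

Relabel the components so that $h_0\le\dots\le h_k$. In this Appendix,

$$\mathcal E(\mathbf u,\mathbf v)=\int\mathbf u^Td\mathbf P_n\mathbf v+\int_0^1\mathbf u''^T\Lambda\mathbf v''ds .$$

Let $\mathcal H_m$ consist of the functions whose components with index above $m$ vanish, and let $\mathcal H_{-1}=\{\mathbf0\}$. Partition $[0,1]$ into cells $Q$ of common length $d\in[h_0/2,h_0]$, with centers $s_Q$. Put $|\mathbf u|_Q=\sup_Q|\mathbf u|+d\sup_Q|\mathbf u'|$.

*Step 1: elementary bounds.* On an interval $I$ of length $\ell$, Sobolev's inequality reads

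$$\ell\big(\sup_I|u|+\ell\sup_I|u'|\big)^2\le C\int_I(u^2+\ell^4u''^2). \tag{B.1}$$

The definition of $\mathcal D_n$ and integration by parts give

$$\operatorname{tr}\mathbf P_n(Q)\le Cd,\qquad\Big|\int_Q\mathbf u^T\{d\mathbf P_n-\Gamma(s)ds\}\mathbf v\Big|\le C\mathcal D_n\,d\,|\mathbf u|_Q|\mathbf v|_Q. \tag{B.2}$$

Let $\psi_l^c(x)=h_l^{-1}e^{-c|x|/h_l}$. Since $d\le h_l$, we have $\sum_Qd\,\psi_l^c(x-s_Q)\le C$. Combining this with the triangle inequality in the exponent gives

$$\sum_Qd\,\psi_l^c(x-s_Q)\,\psi_m^c(s_Q-y)\le C\psi_{\max(l,m)}^{c/2}(x-y). \tag{B.3}$$

*Step 2: weighted coercivity.* Fix $m$, $y\in[0,1]$, and $c_0\in[0,1]$. Define

$$\phi(s)=\exp\big[c_0\{1+(s-y)^2/h_m^2\}^{1/2}\big],\qquad\|\mathbf u\|_\phi^2=\int\phi\,\big(|\mathbf u|^2+\mathbf u''^T\Lambda\mathbf u''\big).$$

Then $|\phi'|\le c_0\phi/h_m$ and $|\phi''|\le2c_0\phi/h_m^2$. In particular, $\phi$ varies by a bounded factor on intervals of length $h_m$.

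Let $\mathbf u\in\mathcal H_m$. By (B.1) and (B.2), replacing $d\mathbf P_n$ by $\Gamma(s)ds$ changes $\mathcal E(\mathbf u,\phi\mathbf u)$ by at most $C\mathcal D_n\|\mathbf u\|_\phi^2$. The terms containing derivatives of $\phi$ are bounded by

$$Cc_0\sum_{l\le m}\int\phi\,h_l^2|u_l''|\,\big(h_l|u_l'|+|u_l|\big)\le Cc_0\|\mathbf u\|_\phi^2 .$$

Here we used $h_l\le h_m$, and (B.1) on intervals of length comparable to $h_l$. Hence, for all sufficiently small $c_0$,

$$\mathcal E(\mathbf u,\phi\mathbf u)\ge c\|\mathbf u\|_\phi^2,\qquad|u_m|_Q\le C\{h_m\phi(s_Q)\}^{-1/2}\|\mathbf u\|_\phi. \tag{B.4}$$

The second inequality is (B.1) on an interval of length $h_m$ containing $Q$.

The case $c_0=0$ shows that $\mathcal E$ is coercive. So (5) and all the variational equations below have unique solutions. The normal equations of (5) identify $\mathbf S_r$ as the solution of $\mathcal E(\mathbf S_r,\mathbf v)=v_r(t)$ for all $\mathbf v\in\mathcal H_k$.

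*Step 3: induction over the bandwidths.* We claim that for each $m$ there are constants $c$ and $C$ with the following property. Suppose that $\mathbf u\in\mathcal H_m$ satisfies $\mathcal E(\mathbf u,\mathbf v)=\sum_QL_Q(\mathbf v)$ for all $\mathbf v\in\mathcal H_m$, where each $L_Q$ is linear and $|L_Q(\mathbf v)|\le b_Q|\mathbf v|_Q$. Then

$$|\mathbf u|_Q\le C\sum_{Q'}b_{Q'}\sum_{l\le m}\psi_l^c(s_Q-s_{Q'}). \tag{B.5}$$

The claim is trivial for $m=-1$. Assume it for $m-1$, with exponent $c$. By linearity it suffices to treat a single functional $L=L_{Q'}$ with $b_{Q'}=1$. Take $y=s_{Q'}$, and take $c_0\in(0,c]$ small enough for (B.4).

Let $\bar{\mathbf u}\in\mathcal H_{m-1}$ solve $\mathcal E(\bar{\mathbf u},\mathbf v)=L(\mathbf v)$ on $\mathcal H_{m-1}$. The induction hypothesis gives

$$|\bar{\mathbf u}|_Q\le C\sum_{l<m}\psi_l^c(s_Q-y),\qquad\text{and hence}\qquad\sum_Qd\,|\bar{\mathbf u}|_Q\,\phi(s_Q)^{1/2}\le C .$$

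Put $\tilde{\mathbf u}=\mathbf u-\bar{\mathbf u}$. The functional $\mathcal E(\tilde{\mathbf u},\cdot)$ vanishes on $\mathcal H_{m-1}$, and $\Lambda$ is diagonal. Therefore

$$\mathcal E(\tilde{\mathbf u},\mathbf v)=L(v_m\boldsymbol\iota_m)-\int\bar{\mathbf u}^Td\mathbf P_n\,\boldsymbol\iota_mv_m,\qquad\mathbf v\in\mathcal H_m .$$

Take $\mathbf v=\phi\tilde{\mathbf u}$ and apply both parts of (B.4). This gives $\|\tilde{\mathbf u}\|_\phi^2\le Ch_m^{-1/2}\|\tilde{\mathbf u}\|_\phi$. A further application of (B.4) gives

$$|\tilde u_m|_Q\le C\psi_m^{c_0/2}(s_Q-y).$$

Finally, $\tilde{\mathbf u}-\tilde u_m\boldsymbol\iota_m$ lies in $\mathcal H_{m-1}$ and satisfies

$$\mathcal E(\tilde{\mathbf u}-\tilde u_m\boldsymbol\iota_m,\mathbf v)=-\int\tilde u_m\boldsymbol\iota_m^Td\mathbf P_n\mathbf v,\qquad\mathbf v\in\mathcal H_{m-1}.$$

Apply the induction hypothesis with $b_Q=Cd\,\psi_m^{c_0/2}(s_Q-y)$, and then (B.3). We obtain $|\tilde{\mathbf u}-\tilde u_m\boldsymbol\iota_m|_Q\le C\psi_m^{c_0/4}(s_Q-y)$. Adding the three parts of $\mathbf u$ proves (B.5).

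*Step 4: comparison with $\mathbf H_r$.* From now on the exponent in $W_r$ may be decreased finitely many times. Order the $\gamma_m$ increasingly. The minimax characterization of eigenvalues gives $\gamma_m\asymp h_m$. Also, $|\boldsymbol\zeta_m|\le C$ and $\lambda_r\zeta_{mr}^2\le\boldsymbol\zeta_m^T\Lambda\boldsymbol\zeta_m=\gamma_m^4$, so that

$$|\zeta_{mr}|\le C\min(1,h_m^2/h_r^2).$$

Together with $\Lambda\boldsymbol\zeta_m=\gamma_m^4\Gamma\boldsymbol\zeta_m$, these bounds yield

$$|\mathbf H_r|+d|\mathbf H_r'|\le CW_r,\qquad|\Lambda\mathbf H_r^{(j)}(x)|\le Ch_kW_r(x)\quad(0\le j\le3,\ x\ne0).$$

Let $\chi$ be smooth, compactly supported in $(0,1)$, and equal to one near $t$. Put $\tilde{\mathbf H}(s)=\chi(s)\mathbf H_r(s-t)$. By Leibniz's rule,

$$\Gamma\tilde{\mathbf H}+\Lambda\tilde{\mathbf H}^{(4)}=\boldsymbol\iota_r\delta_t+\mathbf R,\qquad|\mathbf R(s)|\le Ch_kW_r(s-t).$$

Consequently,

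$$\mathcal E(\mathbf S_r-\tilde{\mathbf H},\mathbf v)=-\int\mathbf R^T\mathbf v\,ds-\int\tilde{\mathbf H}^T\{d\mathbf P_n-\Gamma\,ds\}\mathbf v .$$

By (B.2), the right side has the form required in Step 3, with

$$b_Q=Cd\,\Big\{h_k+\mathcal D_n+\sup_{s\in Q}\|\Gamma(s)-\Gamma\|\Big\}W_r(s_Q-t).$$

Continuity gives $\sup_s\|\Gamma(s)-\Gamma\|e^{-c|s-t|/(2h_k)}\to0$. After halving the exponent, we therefore have $b_Q=o(1)\,d\,W_r(s_Q-t)$ uniformly in $Q$. Now (B.5) and (B.3) give $|\mathbf S_r-\tilde{\mathbf H}|_Q=o(1)W_r(s_Q-t)$ uniformly. With a smaller exponent, $|1-\chi(s)|\,|\mathbf H_r(s-t)|$ is also $o(1)W_r(s-t)$ uniformly. This proves (12).

*Step 5: the bias.* Consider the linear functional

$$\mathcal B(\boldsymbol\theta)=\int\mathbf S_r^Td\mathbf P_n\boldsymbol\theta-\theta_r(t).$$

By (12) and (B.2), $|\mathcal B(\boldsymbol\theta)|\le C\|\boldsymbol\theta\|_\infty$. If $\boldsymbol\theta$ is fixed, bounded, and zero near $t$, then $\mathcal B(\boldsymbol\theta)=O(e^{-c/h_k})=o(\lambda_k)$. If $\boldsymbol\theta$ has four continuous derivatives and compact support in $(0,1)$, then

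$$\mathcal B(\boldsymbol\theta)=-\int\mathbf S_r^T\Lambda\boldsymbol\theta^{(4)}ds .$$

Take $\chi$ supported where A7 applies, and discard $(1-\chi)\boldsymbol\beta$. For $l\in\mathcal S$, the last display, (12), and $\int\mathbf H=\Gamma^{-1}$ give

$$\mathcal B(\chi\beta_l\boldsymbol\iota_l)=-\lambda_l\{(\Gamma^{-1})_{rl}\beta_l^{(4)}(t)+o(1)\}.$$

For $l\notin\mathcal S$, convolve $\chi\beta_l$ with a smooth compactly supported density of scale $h_l$. The approximation error is $O(h_l^{\alpha_l})$, and the fourth derivative of the convolution is $O(h_l^{\alpha_l-4})$. Hence $\mathcal B(\chi\beta_l\boldsymbol\iota_l)=O(h_l^{\alpha_l})$. This proves (13). ∎

## APPENDIX C: FOUR TECHNICAL LEMMAS

To cover the bootstrap, Lemmas C.1 and C.2 allow $\widehat\Sigma=\sum_ip_i\mathbf X_i\mathbf X_i^T$. Here the $p_i\ge0$ are nonrandom, $\sum_i p_i=1$, and $\sum_i p_i^2=O(1/n)$. Elsewhere $p_i=1/n$. Define

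$$\xi_i=\xi_i'+\xi_i'',\qquad\xi_i'=(a_i-p_i)V_i,\qquad\xi_i''=U_i\sum_ja_{ij}\epsilon_{ij}.$$

The $\xi_i$ are independent and centered, and $E\xi_i'\xi_i''=0$.

**Lemma C.1.** *Under A1–A4, $\sum_ig_i^2\ge c/n$, and*

$$\hat\beta_r(t)-\beta_r(t)-b_n=\sum_i\xi_i+o_p\Big\{\Big(\sum_ig_i^2\Big)^{1/2}\Big\}.$$

*Proof of Lemma C.1.* By Appendix A, $\sum_ig_i=\int(1+|x|)^{-q}d\mu_n$ is bounded away from zero and infinity. The first assertion follows from the Cauchy–Schwarz inequality.

Put $\tilde a_{ij}=w_iS(t,t_{ij})$, $\mathbf c_i=\sum_j\tilde a_{ij}\boldsymbol\beta(t_{ij})$, and $\bar{\boldsymbol\beta}=\sum_i\mathbf c_i$. Because $\sum_i(\mathbf c_i-p_i\bar{\boldsymbol\beta})=\mathbf0$, we have the exact identity

$$\hat\beta_r(t)-\beta_r(t)-b_n=\boldsymbol\iota_r^T\widehat\Sigma^{-1}\mathbf T_n,$$

where

$$\mathbf T_n=\sum_i\Big\{(\mathbf X_i\mathbf X_i^T-\Sigma)(\mathbf c_i-p_i\bar{\boldsymbol\beta})+\mathbf X_i\sum_j\tilde a_{ij}\epsilon_{ij}\Big\}.$$

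The summands are independent and centered, so $E|\mathbf T_n|^2\le C\sum_i(g_i^2+p_i^2)\le C\sum_ig_i^2$. Since $\widehat\Sigma\to\Sigma$ in probability, we may replace $\widehat\Sigma^{-1}$ by $\Sigma^{-1}$.

By (9), A2, and the exponential decay of $K$, uniformly in $i$,

$$\sum_j|\tilde a_{ij}-a_{ij}|+|\mathbf c_i-a_i\boldsymbol\beta(t)|=o(1)\,g_i .$$

Since $\sum_{i,j}\tilde a_{ij}=1$, this also gives $\bar{\boldsymbol\beta}\to\boldsymbol\beta(t)$. Thus $\boldsymbol\iota_r^T\Sigma^{-1}\mathbf T_n-\sum_i\xi_i$ is a sum of independent centered variables with total variance $o(\sum_ig_i^2)$. ∎

**Lemma C.2.** *(a) Under A1–A3 and A5, (10) holds in probability, and*

$$\hat\beta_r(t)-\beta_r(t)-b_n=\sum_i\xi_i+o_p(\nu_n).$$

*(b) Under A1 and A5–A7, (13) holds in probability, and*

$$\check\beta_r(t)-\beta_r(t)-\check b_{nr}=\sum_i\check\xi_{ir}+o_p(\nu_{nr}),\qquad\check\xi_{ir}=w_i\sum_j\mathbf H_r(t_{ij}-t)^T\mathbf X_{ij}\epsilon_{ij}.$$

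*Proof of Lemma C.2.* We first record a moment bound. Suppose that $0\le\mathcal K\le C/h$ and $\int\mathcal K\le C$. Expanding the power and using A5 gives

$$E\Big\{w_i\sum_j\mathcal K(t_{ij})\Big\}^p\le C\pi_iz_i^{p-1},\qquad p=1,2,3. \tag{C.1}$$

(a) Let $F$ be the distribution function of the times. We use a ratio discrepancy of the kind studied by Wellner (1978):

$$\Delta_n=\sup_s\frac{|(F_n-F)(s)-(F_n-F)(t)|}{h+|s-t|}.$$

The difference in the numerator has mean zero and variance at most $CA_n|s-t|$. Fix $\varepsilon\in(0,1)$, and consider the points $s$ at which $h+|s-t|=h(1+\varepsilon)^m$ for some integer $m\ge0$. By Chebyshev's inequality, the ratio exceeds $\varepsilon$ at one of these points with probability at most

$$\sum_{m\ge0}\frac{CA_n}{\varepsilon^2h(1+\varepsilon)^m}\le\frac{CA_n}{\varepsilon^3h}\to0 .$$

Outside this event, monotonicity of $F_n$ and boundedness of the density give $\Delta_n\le C\varepsilon$. Hence $P(\Delta_n\le\delta_n)\to1$ for some $\delta_n\to0$.

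Every sequence of designs with $\Delta_n\le\delta_n$ satisfies A4. Lemmas 3.1 and C.1 apply conditionally along every such sequence, and therefore uniformly over these designs. By (C.1), $\sum_ig_i^2=O_p(\nu_n^2)$, and (a) follows.

(b) We show that $\mathcal D_n\to0$ in probability. Put $\bar\Sigma_n(s)=\sum_i\pi_i\mathbf X_i(s)\mathbf X_i(s)^T$. By dominated convergence, each time has a neighborhood on which the expected oscillation of $\mathbf X_1\mathbf X_1^T$ is below a given $\varepsilon$. Take a finite subcover. Apply the weak law of large numbers with weights $\pi_i$ to the values at the centers and to the oscillations; it is valid because $\max_i\pi_i\to0$. This shows that $\Sigma(\cdot)$ is continuous and that $\sup_s\|\bar\Sigma_n(s)-\Sigma(s)\|\to0$ in probability.

Now fix an integer $J$, and divide $[0,1]$ into $\lceil J/\underline h\rceil$ equal bins. Given the covariate paths, each entry of $\mathbf P_n(I)$ is a sum of independent terms bounded by $\tau_n=\max_iw_i\|\mathbf X_i\|_\infty^2$. Their total variance is at most $C\tau_n|I|\sum_i\pi_i\|\mathbf X_i\|_\infty^2$, and the last sum is $O_p(1)$. Bernstein's inequality, a union bound, and (8) give

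$$\max_{\text{bins }I}\Big\|\mathbf P_n(I)-\int_If(s)\bar\Sigma_n(s)\,ds\Big\|=o_p(\underline h).$$

An interval of length at most $\underline h$ consists of at most $J+1$ bins and two parts of bins. Since $\mathbf P_n$ is nonnegative definite, $\mathcal D_n\le C/J+o_p(1)$. As $J$ is arbitrary, $\mathcal D_n\to0$ in probability.

As in (a), it follows that (12) and (13) hold in probability. Given the times and covariates, the remainder in (b) has mean zero and variance at most

$$o_p(1)\sum_i\|\mathbf X_i\|_\infty^2\Big\{w_i\sum_jW_r(t_{ij}-t)\Big\}^2 .$$

This is $o_p(\nu_{nr}^2)$ by (C.1). ∎

Put $\mathcal L_s(x)=x^2\min(1,|x|/s)$. For centered variables $\theta_i$ with total variance $O(s^2)$, Lindeberg's condition at scale $s$ is equivalent to $\sum_iE\mathcal L_s(\theta_i)=o(s^2)$.

**Lemma C.3.** *Assume A1, with iid covariates that are independent of the times. Let $\mathcal K\ge0$ be nonrandom, and put $G_i=n^{-1}+w_i\sum_j\mathcal K(t_{ij})$. Suppose that*

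$$|\theta_i|\le R_i\Big\{G_i+w_i\sum_j\mathcal K(t_{ij})|\epsilon_{ij}|\Big\},$$

*where $R_i$ is a fixed square integrable function of the covariates of subject $i$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $s>0$,*

$$E\{\mathcal L_s(\theta_i)\mid\text{times}\}\le\varepsilon G_i^2+C_\varepsilon\mathcal L_s(G_i). \tag{C.2}$$

*If also A5 and (18) hold, $\mathcal K\le C/h$, and $\int\mathcal K\le C$, then $\sum_iE\mathcal L_{\nu_n}(\theta_i)=o(\nu_n^2)$.*

*Proof of Lemma C.3.* We have $|\theta_i|\le G_iT_i$, where $T_i=R_i(1+\bar\epsilon_i)$ and $\bar\epsilon_i$ is a convex combination of the $|\epsilon_{ij}|$ with coefficients determined by the times. Given the times and covariates, Jensen's inequality yields $E(\bar\epsilon_i^2-x^2)_+\le\Psi(x)$.

The event $T_i>x$ implies $R_i>\sqrt x$ or $1+\bar\epsilon_i>\sqrt x$. Hence there is $x\ge1$, independent of $i$ and $n$, with $E[T_i^21\{T_i>x\}\mid\text{times}]\le\varepsilon$. This gives (C.2) with $C_\varepsilon=x^3$.

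For the last assertion, note that $\nu_n^2\ge B_n\ge1/n$. By (C.1), $\sum_iEG_i^2\le C\nu_n^2$. Using also $\mathcal L_s(x+y)\le8\{\mathcal L_s(x)+\mathcal L_s(y)\}$, we get

$$\sum_iE\mathcal L_{\nu_n}(G_i)\le C\sum_i\pi_iz_i\min(1,z_i/\nu_n)+Cn^{-1/2}\nu_n^2=o(\nu_n^2).$$

Insert these bounds in (C.2) and let $\varepsilon\to0$. ∎

The last lemma uses Cramér's theorem: if a sum of two independent variables is normal, then each is normal, possibly degenerate (Feller 1971, chap. XV).

**Lemma C.4.** *Suppose that $\sum_iE\xi_i^2/s_n^2\to1$. Suppose also that $\sum_i\xi_i/s_n\to\mathrm N(0,1)$ in distribution for all errors satisfying A1 with the given covariance functions. Then $\max_iE\xi_i''^2/s_n^2\to0$.*

*Proof of Lemma C.4.* Suppose not. Along a subsequence there are indices $i=i_n$ such that

$$E\xi_i''^2/s_n^2\to a>0,\qquad E\xi_i^2/s_n^2\to\tau^2,\qquad\xi_i'/s_n\to Z\ \text{ in distribution}.$$

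By Fatou's lemma, $EZ^2\le\tau^2-a$. So the characteristic functions of $Z$ and $\mathrm N(0,\tau^2)$ differ at some point by more than $2\delta$, for some $\delta\in(0,1)$.

Multiply all errors of each subject by $\delta^{-1/2}$ times an independent Bernoulli($\delta$) variable attached to that subject. The new errors satisfy A1 with the same covariance functions. All variances, and the variables $\xi_i'$, are unchanged.

For the new errors, pass to a further subsequence along which $\xi_{i_n}/s_n$ and $\sum_{i\ne i_n}\xi_i/s_n$ converge in distribution. The limits are independent and centered. Their variances are at most $\tau^2$ and $1-\tau^2$, and their sum is standard normal. By Cramér's theorem, the first limit is $\mathrm N(0,\tau^2)$.

On the other hand, $\xi_{i_n}=\xi_{i_n}'$ with probability at least $1-\delta$. The characteristic function of the first limit is therefore everywhere within $2\delta$ of that of $Z$, which is a contradiction. ∎

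## APPENDIX D: PROOFS OF MAIN THEOREMS

*Proof of Theorem 3.1.* We have $EU_i^2=e_{rr}$. The continuity in A1 and the exponential decay of $K$ give, uniformly in $i$,

$$E\xi_i''^2=e_{rr}\Big\{\rho a_i^2+(\sigma^2-\rho)\sum_ja_{ij}^2\Big\}+o(1)g_i^2,\qquad E\xi_i^2=s_{ni}^2+o(1)g_i^2. \tag{D.1}$$

By (15), $\sum_iE\xi_i^2/s_n^2\to1$. By Lemma C.1, (16) is equivalent to the convergence of $\sum_i\xi_i/s_n$ to $\mathrm N(0,1)$, and $1/n=O(s_n^2)$.

Suppose that $\max_is_{ni}/s_n\to0$. Apply Lemma C.3 to $\xi_i$, with $G_i=g_i+1/n$ and $R_i=C(|U_i|+|V_i|)$. Since $\sum_iG_i^2\le Cs_n^2$, at most $C/\delta^2$ subjects have $G_i>\delta s_n$. By (D.1), their total variance is $o(s_n^2)$. By (C.2), the other subjects contribute at most $C(\varepsilon+C_\varepsilon\delta)s_n^2$ to $\sum_iE\mathcal L_{s_n}(\xi_i)$. Letting $\delta\to0$ and then $\varepsilon\to0$ gives Lindeberg's condition, and hence (16).

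For the converse, Lemma C.4 and (D.1) show that the expression in braces in (D.1) is $o(s_n^2)$ uniformly in $i$. As $\rho>0$, this gives $\max_ia_i^2=o(s_n^2)$. Also $n^{-2}=o(s_n^2)$. Thus $\max_is_{ni}^2=o(s_n^2)$. ∎

*Proof of Theorem 3.2.* The hypotheses give $s_n\asymp\nu_n$. Integrate over the times, separating the terms with $j=j'$ from those with $j\ne j'$. Uniformly in $i$,

$$E\xi_i''^2=e_{rr}\big\{\kappa_2f^{-3/4}\sigma^2m_iw_i^2/h+\rho\pi_i^2\big\}+o(1)\pi_iz_i, \tag{D.2}$$

$$E\xi_i'^2=M_r\big\{\kappa_2f^{-3/4}m_iw_i^2/h+(\pi_i-1/n)^2\big\}+o(1)(\pi_iz_i+n^{-2}).$$

Since $\sum_i(\pi_i-1/n)^2=B_n-1/n$, we obtain $\sum_iE\xi_i^2/s_n^2\to1$. Sufficiency follows from Lemmas C.2(a) and C.3 and Lindeberg's theorem.

For necessity, (D.2) and $\rho>0$ give $E\xi_i''^2\ge c_1\pi_iz_i$ for some $c_1>0$. Also, $E\xi_i^2\le C(\pi_iz_i+n^{-2})$. Lemmas C.2(a) and C.4 therefore imply $\max_iE\xi_i^2/s_n^2\to0$. Under this condition, convergence to $\mathrm N(0,1)$ implies Lindeberg's condition (Feller 1971, chap. XV).

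Apply this to the given errors and to their negatives. Both $\xi_i'+\xi_i''$ and $\xi_i'-\xi_i''$ satisfy Lindeberg's condition, so

$$\sum_iE\mathcal L_{\nu_n}(\xi_i'')=o(\nu_n^2).$$

By (C.1), $E|\xi_i''|\le C_1\pi_i$. With $c_2=c_1/(2C_1)$, it follows that

$$E\big[\xi_i''^21\{|\xi_i''|>c_2z_i\}\big]\ge c_1\pi_iz_i-c_2z_iE|\xi_i''|\ge c_1\pi_iz_i/2 .$$

Hence $E\mathcal L_{\nu_n}(\xi_i'')\ge c\,\pi_iz_i\min(1,z_i/\nu_n)$. Summing over $i$ gives (18). ∎

*Proof of Theorem 3.3.* By Lemma C.2(b), it suffices to treat the independent centered vectors $(\check\xi_{ir})_{r\in\mathcal R}$. Their total covariance is

$$\begin{aligned}\sum_iE\check\xi_{ir}\check\xi_{ir'}={}&A_n\int_0^1\mathbf H_r(s-t)^T\Gamma(s)\mathbf H_{r'}(s-t)\,\sigma^2(s)\,ds\\&+(B_n-A_n)\int_0^1\!\!\int_0^1\mathbf H_r(s-t)^TE\{\mathbf X_1(s)\mathbf X_1(s')^T\}\mathbf H_{r'}(s'-t)\\&\hspace{9em}\times\rho(s,s')f(s)f(s')\,ds\,ds'.\end{aligned}$$

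The envelope $W_r$ is at most $C/h_r$ and has bounded integral, and its mass concentrates at zero. By continuity and the Cauchy–Schwarz inequality, the first integral is

$$\kappa_2\sigma^2\mathbf G_{rr'}+o\{(h_rh_{r'})^{-1/2}\}.$$

The second integral tends to $\rho f^2(\Gamma^{-1}\Sigma\Gamma^{-1})_{rr'}=\rho(\Sigma^{-1})_{rr'}$. The total covariance is therefore $(\boldsymbol\Omega_n)_{rr'}+o(\nu_{nr}\nu_{nr'})$.

Since $c\mathbf I\le\Gamma\le C\mathbf I$, the integral in (11) shows that $c\Lambda^{-1/4}\le\mathbf G\le C\Lambda^{-1/4}$ as quadratic forms. So $\boldsymbol\Omega_{n,\mathcal R}$ is bounded above and below by constant multiples of $\operatorname{diag}(\nu_{nr}^2:r\in\mathcal R)$.

Apply Lemma C.3 with $\mathcal K(s)=W_r(s-t)$ and $R_i=C\|\mathbf X_i\|_\infty$. It gives Lindeberg's condition for each coordinate $\check\xi_{ir}/\nu_{nr}$. The multivariate Lindeberg theorem completes the proof. ∎

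*Proof of Corollary 3.1.* By (11),

$$h_r\mathbf G_{rr}=\frac{\sqrt2}\pi\int\big\{(\Gamma+\omega^4\Lambda/\lambda_r)^{-1}\big\}_{rr}\,d\omega .$$

The matrix $\Lambda/\lambda_r$ dominates $\boldsymbol\iota_r\boldsymbol\iota_r^T$ and converges to it. Hence the integrand is bounded by, and converges to,

$$\big\{(\Gamma+\omega^4\boldsymbol\iota_r\boldsymbol\iota_r^T)^{-1}\big\}_{rr}=(f/e_{rr}+\omega^4)^{-1}.$$

It follows that $\mathbf G_{rr}\sim(e_{rr}/f)^{3/4}\lambda_r^{-1/4}=e_{rr}f^{-3/4}\lambda^{-1/4}$. By (13), $\check b_{nr}=-\lambda\beta_r^{(4)}(t)/f+o_p(\nu_{nr})$. Theorem 3.3 now gives (20). ∎

*Proof of Theorem 3.4.* We reduce the problem to the bootstrap of a sum of independent, non-identically distributed variables, the setting of Mammen (1992).

Let $n_i^*$ be the number of times subject $i$ is drawn, and put $Z^*=\sum_in_i^*\pi_i$. The bootstrap estimator equals the estimator computed from the original data with

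$$w_i^*=n_i^*w_i/Z^*,\qquad p_i=n_i^*/n .$$

Since $z_i\ge\pi_i$ and $\nu_n=O(1)$, condition (18) implies $\max_i\pi_i\to0$. Thus $\operatorname{var}Z^*\le B_n\to0$, and $Z^*\to1$ in probability. Because $En_i^{*2}\le2$, the new weights satisfy

$$A_n^*=O_p(A_n),\qquad B_n^*=O_p(B_n),\qquad\sum_ip_i^2=O_p(1/n).$$

The counts $n_i^*$ are independent of the data. With probability arbitrarily close to one, the three bounds hold with fixed constants. Lemma C.2(a) applies along every sequence of counts obeying them, and hence uniformly over such counts. The leading term of the bias does not depend on the weights, and its remainder is $o_p(\lambda_r)=o_p(\nu_n)$. Replacing $Z^*$ by one changes the linear term by

$$(1/Z^*-1)\sum_in_i^*(a_iV_i+\xi_i'')=o_p(\nu_n).$$

Subtracting the expansion of the original estimator gives

$$\hat\beta_r^*(t)-\hat\beta_r(t)=\sum_i(n_i^*-1)\xi_i+o_p(s_n). \tag{D.3}$$

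Given the data, the sum in (D.3) is a sum of $n$ independent draws from the values $\xi_i-\bar\xi$, where $\bar\xi=n^{-1}\sum_i\xi_i$. Lindeberg's condition implies that $\sum_i\xi_i^2/s_n^2\to1$ and $\max_i|\xi_i|/s_n\to0$ in probability. Also, $n\bar\xi^2=O_p(s_n^2/n)$. Lindeberg's theorem therefore applies conditionally. By Markov's inequality, the remainder in (D.3) is also negligible conditionally. This proves the first assertion.

If $\lambda_r=o(\nu_n)$, then $b_n=o_p(s_n)$, and the coverage of the percentile interval follows from (16). The $L$ replicates are conditionally independent. Hence $\{\hat\beta_r(t)-\beta_r(t)\}/s_n$ and the $L$ standardized bootstrap differences converge jointly to independent standard normal variables. This gives the Student limit.

For the joint spline, $\max_in_i^*=O_p(\log n)$, so the strengthened form of (8) yields A6 for the weights $w_i^*$. The same argument then applies, with Lemma C.2(b) and $\check\xi_{ir}$ in place of Lemma C.2(a) and $\xi_i$. ∎
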